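# Local minimizers of the projection criterion for hierarchical Archimedean copulas: a sharp bound, an exact count and singular asymptotics

Claude

*Autonomous unpublished manuscript*

## Abstract

A hierarchical Archimedean copula can be estimated without fixing its tree by projecting transformed pairwise dependence summaries onto the ultrametric fan. The fan is not convex, so the criterion may have several local minimizers. We ask how many of them sampling noise creates, and whether the choice among them matters.

We prove that a differentiable strictly convex function has at most $(d-1)!$ local minimizers on the ultrametric fan with $d$ leaves, and that a convex set meets the fan in at most $(d-1)!$ connected components. Both bounds are attained. The Euclidean case settles a 2008 conjecture of Fahey, Hoşten, Krieger and Timpe. For generic quadratic criteria, we refine the bound to an identity that holds on the Bergman fan of every loopless matroid.

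All local minimizers of the projection criterion are simultaneously root-$n$ consistent. Their number converges in law to a random variable whose smallest value is $1$ and whose largest value is $\prod_v(m_v-1)!$, where the $m_v$ are the out-degrees of the true hierarchy. For the Kendall matrix of an exchangeable copula, this variable is $((d-1)!)^{1-o_{\mathbb P}(1)}$ as $d\to\infty$.

**Highlights**

- A strictly convex criterion has at most $(d-1)!$ local minimizers on the ultrametric fan.
- The bound is sharp and follows from a residue calculation on a configuration space.
- Every local minimizer recovers the reduced hierarchy after vanishing thresholding.
- The local minimizer is asymptotically unique exactly at binary truths.
- A large exchangeable copula attains the bound on the logarithmic scale.

## 1. Introduction

Hierarchical Archimedean copulas (HACs) describe dependence through a rooted tree with a parameter at each internal vertex. Within a one-parameter family, the margin of two variables is determined by the parameter at their lowest common ancestor. Both the tree and its parameters can therefore be estimated from pairwise information, for instance by agglomerative clustering of the Kendall matrix [8].

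Marconi [11] identifies the reduced model class with the ultrametric fan and estimates the copula by Euclidean projection onto this fan. That paper derives the limit law of the global minimizer and shows that, at a multifurcating truth, it selects a random binary refinement. Least-squares fitting of ultrametrics is NP-hard in general [10], however, and greedy or descent methods can stop at a local minimizer. This raises a question that the theory of the global minimizer leaves open: *how many local minimizers does the sample criterion have, and how good are they as estimators?* We have not found this sampling question in the literature.

The closest earlier work is the deterministic study of Fahey, Hoşten, Krieger and Timpe [7]. They show that average linkage projects the data orthogonally onto one maximal cone of the fan. They construct data admitting $(d-1)!$ such projections, check by computer that this is the maximum for $d=4$, and conjecture that it is the maximum for every $d$ [7, Conjecture 3.9]. Davidson and Sullivant [5] compare the trees selected by least squares and by greedy algorithms near a multifurcation. On the topological side, Adiprasito and Björner [1] compute the local Morse data of Bergman fans in order to prove tropical Lefschetz theorems.

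Our first result proves the conjecture of [7], for every differentiable strictly convex criterion and without a genericity assumption. It therefore covers weighted and generalized least squares as well. Each binary hierarchy determines a torus in the space of $d$ distinct points of the complex plane. We use the gradient at a local minimizer as the exponent vector of a rational differential form. Convexity makes the resulting matrix of integrals triangular, so the tori of the local minimizers are linearly independent in a homology group of dimension $(d-1)!$. For generic quadratic criteria, a second argument based on [1] accounts exactly for any shortfall from the bound.

We then answer the sampling question. Every local minimizer is root-$n$ consistent, so global optimization is needed neither for the rate nor for thresholded hierarchy recovery. The number of local minimizers factorizes asymptotically over the multifurcations of the truth, and each factor reaches its deterministic maximum with positive probability. At a large exchangeable copula, a superexponential number of local minimizers is the typical outcome.

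Section 2 characterizes local minimizers. Section 3 proves the sharp bound and its geometric consequences. Section 4 gives the exact count, and is the only place where [1] is used. Section 5 derives the sampling theory in fixed dimension. Section 6 treats large multifurcations for the empirical Kendall matrix.

## 2. Local minimizers on the ultrametric fan

We first recall the standard description of the fan; see [2] and [11, Theorem 1].

Fix $d\ge2$, put $N=\binom d2$, and index $\mathbb R^N$ by the unordered pairs in $[d]=\{1,\dots,d\}$. A *hierarchy* is a rooted tree with leaves $[d]$ in which each internal vertex has at least two children. The set $A_v$ of leaves below $v$ is its *cluster*. A hierarchy $\tau$ *refines* $\sigma$ if every cluster of $\sigma$ is a cluster of $\tau$. The set $\mathcal B_d$ of binary hierarchies has $(2d-3)!!$ elements.

For $A\subseteq[d]$, let $b_A\in\mathbb R^N$ be the indicator of the pairs contained in $A$, so that $b_{[d]}=\mathbf 1$. Set
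$$
V_\sigma=\operatorname{Span}\{b_{A_v}:v\text{ internal}\},\qquad
\overline{\mathfrak U}^{\,\sigma}=\mathbb R\mathbf 1+\operatorname{cone}\{-b_{A_v}:v\text{ internal, not the root}\}.
$$
A vector $H$ lies in $V_\sigma$ exactly when $H_{ij}=h_{\operatorname{lca}(i,j)}$ for some *heights* $h_v$, where $\operatorname{lca}$ denotes the lowest common ancestor. It lies in $\overline{\mathfrak U}^{\,\sigma}$ when, in addition, all *increments* $h_{\operatorname{par}(v)}-h_v$ are non-negative. Let $\mathfrak U^\sigma$ be the subset on which they are positive.

The *ultrametric fan* is
$$
\mathfrak U_d=\{H\in\mathbb R^N:H_{ik}\le\max(H_{ij},H_{jk})\text{ for distinct }i,j,k\}=\bigsqcup_\sigma\mathfrak U^\sigma .
$$
Write $\sigma(H)$ for the hierarchy with $H\in\mathfrak U^{\sigma(H)}$. In a neighbourhood of $H$, the fan coincides with the union of the closed cones of the binary refinements of $\sigma(H)$.

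The following lemma extends a balancing argument from the proof of [11, Theorem 7]. For global least-squares minimizers, compare [7, Theorem 3.4].

**Lemma 1.** *Let $f:\mathbb R^N\to\mathbb R$ be convex and differentiable. A point $H\in\mathfrak U_d$ is a local minimizer of $f$ on $\mathfrak U_d$ if and only if $\nabla f(H)\perp V_\tau$ for every binary refinement $\tau$ of $\sigma(H)$.*

*Proof.* If the condition holds, then $H$ minimizes $f$ on each of these spaces, and they cover the fan near $H$.

Conversely, let $H$ be a local minimizer, and put $\sigma=\sigma(H)$ and $g=\nabla f(H)$. Since $\mathfrak U^\sigma$ is open in $V_\sigma$, we have $g\perp V_\sigma$.

Let $v$ be a vertex of $\sigma$ whose children have clusters $B_1,\dots,B_m$, and let $2\le k<m$. For $I\subset[m]$ with $|I|=k$, put $B_I=\bigcup_{p\in I}B_p$. Then $H-tb_{B_I}\in\mathfrak U_d$ for $t\ge0$, so $\langle g,b_{B_I}\rangle\le0$. Counting the sets $B_I$ that contain a given pair yields
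$$
\sum_{|I|=k}b_{B_I}=\binom{m-2}{k-2}b_{A_v}+\binom{m-2}{k-1}\sum_{p=1}^m b_{B_p}\in V_\sigma .
$$
The non-positive numbers $\langle g,b_{B_I}\rangle$ therefore sum to zero, and hence all vanish. Every new cluster of a refinement of $\sigma$ has the form $B_I$ for some $v$ and $I$. ∎

For $y\in\mathbb R^N$, let $\mathcal L(y)$ be the set of local minimizers of $H\mapsto\|y-H\|_2^2$ on $\mathfrak U_d$. For disjoint non-empty sets $A,B$, define
$$
\bar y(A,B)=\frac1{|A||B|}\sum_{i\in A,\,j\in B}y_{ij}.
$$
If a vertex $v$ has two children with clusters $A$ and $B$, its *average* is $\bar y_v=\bar y(A,B)$. For $\tau\in\mathcal B_d$, the orthogonal projection $P_\tau y$ onto $V_\tau$ has heights $\bar y_v$.

A binary tree is *$y$-monotone* if $\bar y_v\le\bar y_{\operatorname{par}(v)}$ at every non-root internal vertex. It is *strictly $y$-monotone* if these inequalities are strict. We use the same terms for a binary tree whose leaves are disjoint blocks $B_1,\dots,B_m\subset[d]$.

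Call $y$ *tie-free* if $\bar y(A,B)\ne\bar y(A\cup B,C)$ for all pairwise disjoint non-empty $A,B,C$. This condition excludes finitely many hyperplanes. Lemma 1 immediately gives the following description.

**Corollary 1.** *If $G\in\mathcal L(y)$, then every binary refinement $\tau$ of $\sigma(G)$ is $y$-monotone and satisfies $G=P_\tau y$. If $\tau\in\mathcal B_d$ is strictly $y$-monotone, then $P_\tau y\in\mathcal L(y)\cap\mathfrak U^\tau$. In particular, for tie-free $y$, the local minimizers correspond bijectively to the $y$-monotone binary hierarchies.*

We shall also use the classical monotonicity of average linkage.

**Lemma 2.** *Any disjoint non-empty blocks $B_1,\dots,B_m$ are the leaves of some $y$-monotone binary tree. Suppose moreover that each non-singleton block $B_p$ carries a $y$-monotone binary hierarchy whose root average is at most $\min_{q\ne p}\bar y(B_p,B_q)$. Then these hierarchies extend to a $y$-monotone binary hierarchy on the union of the blocks.*

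*Proof.* Repeatedly merge two blocks with the smallest average. Each new average is a convex combination of old ones, so the successive merging averages do not decrease. In the resulting tree, the average at the parent of $B_p$ is a convex combination of the numbers $\bar y(B_p,B_q)$, $q\ne p$. Grafting the given hierarchies onto the blocks therefore preserves monotonicity. ∎

## 3. The sharp bound

Let
$$
\mathcal M_d=\{z\in\mathbb C^d:z_i\ne z_j\text{ for }i\ne j\}.
$$
By Arnold's theorem [3], the Poincaré polynomial of $\mathcal M_d$ is $\prod_{k=1}^{d-1}(1+kt)$. In particular,
$$
\dim H_{d-1}(\mathcal M_d;\mathbb C)=(d-1)!. \tag{1}
$$

We attach a class in this group to each $\sigma\in\mathcal B_d$. These cycles are classical in the study of configuration spaces and iterated residues [4, 6]. We recall their construction and prove the properties needed here.

For each internal vertex $v$, choose one child and denote its cluster by $R_v$. For complex numbers $w_v$ indexed by the $d-1$ internal vertices, put
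$$
z_i(w)=\sum_{v:\,i\in R_v}w_v .
$$
If $v=\operatorname{lca}_\sigma(i,j)$, the contributions of the strict ancestors of $v$ cancel, and
$$
z_i-z_j=\pm w_v+\sum_{u\text{ strictly below }v}c_uw_u,\qquad c_u\in\{0,\pm1\}. \tag{2}
$$

Call positive radii $(\rho_v)$ *admissible* if $\rho_u<\rho_{\operatorname{par}(u)}/d$ for every non-root internal vertex $u$. The sum in (2) has at most $d-2$ terms. Hence, for admissible radii, $z(\cdot)$ maps the torus $\{|w_v|=\rho_v\text{ for all }v\}$ into $\mathcal M_d$. The admissible radii form a convex set, so all these maps are homotopic. With a fixed orientation, they define a single class
$$
T_\sigma\in H_{d-1}(\mathcal M_d;\mathbb C).
$$

For $\tau\in\mathcal B_d$, choose for each internal vertex $v$ a pair $(i_v,j_v)$ with $\operatorname{lca}_\tau(i_v,j_v)=v$. For $a\in\mathbb Z^N$, define
$$
\Omega_{\tau,a}=\prod_{i<j}(z_i-z_j)^{a_{ij}}\ \bigwedge_v\frac{\mathrm d(z_{i_v}-z_{j_v})}{z_{i_v}-z_{j_v}} .
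$$
This is a holomorphic form of degree $d-1$ in the $d-1$ variables $z_i-z_d$. It is therefore closed, and its integral over a cycle depends only on the homology class.

**Lemma 3.** *Let $\sigma,\tau\in\mathcal B_d$ and $a\in\mathbb Z^N$.*

*(i) If $\langle a,G\rangle<0$ for some $G\in\overline{\mathfrak U}^{\,\sigma}$, then $\int_{T_\sigma}\Omega_{\tau,a}=0$.*

*(ii) If $a\perp V_\sigma$, then $\int_{T_\sigma}\Omega_{\sigma,a}=\pm(2\pi\mathrm i)^{d-1}$.*

*Proof.* Let $G\in\mathfrak U^\sigma$ have heights $h_v$, and put $w_v=\exp(th_v+\mathrm i\varphi_v)$. The radii are admissible for all large $t$, and the integrals do not depend on $t$. By (2), with $v=\operatorname{lca}_\sigma(i,j)$,
$$
z_i-z_j=\pm w_v\,(1+o(1)),\qquad
\frac{\mathrm d(z_i-z_j)}{z_i-z_j}=\mathrm i\,\mathrm d\varphi_v+\sum_u o(1)\,\mathrm d\varphi_u, \tag{3}
$$
uniformly in $\varphi$ as $t\to\infty$.

(i). By continuity, we may take $G\in\mathfrak U^\sigma$ with $\langle a,G\rangle<0$. By (3), the product in $\Omega_{\tau,a}$ has modulus $e^{t\langle a,G\rangle}(1+o(1))$, while the wedge product has a bounded coefficient in the coordinates $\varphi$. The integral tends to zero, and hence equals zero.

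(ii). Take any $G\in\mathfrak U^\sigma$. The condition $a\perp V_\sigma$ says that $\sum_{\operatorname{lca}_\sigma(i,j)=v}a_{ij}=0$ for every $v$. By (3), the product converges uniformly to a constant $\pm1$. The chosen pairs have distinct lowest common ancestors in $\sigma$, so the wedge product converges uniformly to $\pm\mathrm i^{d-1}\bigwedge_v\mathrm d\varphi_v$. Integrating proves the claim. ∎

**Theorem 1.** *A differentiable strictly convex function $f:\mathbb R^N\to\mathbb R$ has at most $(d-1)!$ local minimizers on $\mathfrak U_d$. For $f(H)=\|y-H\|_2^2$, equality holds on a non-empty open set of vectors $y$.*

*Proof.* Let $H_1,\dots,H_M$ be distinct local minimizers, numbered so that $f(H_1)\le\dots\le f(H_M)$. Choose a binary refinement $\sigma_k$ of $\sigma(H_k)$ and put $g_k=\nabla f(H_k)$. By Lemma 1, $g_k\perp V_{\sigma_k}$, and in particular $\langle g_k,H_k\rangle=0$. For $j<k$, strict convexity gives
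$$
\langle g_k,H_j\rangle=\langle g_k,H_j-H_k\rangle<f(H_j)-f(H_k)\le0 .
$$

The space $V_{\sigma_k}^\perp$ is defined by integer equations, so its rational points are dense in it. Approximating $g_k$ and clearing denominators, we obtain $a_k\in\mathbb Z^N$ with
$$
a_k\perp V_{\sigma_k},\qquad \langle a_k,H_j\rangle<0\quad\text{for all }j<k .
$$
Since $H_j\in\overline{\mathfrak U}^{\,\sigma_j}$, Lemma 3 shows that the matrix
$$
\Bigl(\int_{T_{\sigma_j}}\Omega_{\sigma_k,a_k}\Bigr)_{1\le j,k\le M}
$$
has zero entries for $j<k$ and non-zero diagonal entries. Thus $T_{\sigma_1},\dots,T_{\sigma_M}$ are linearly independent, and (1) gives $M\le(d-1)!$.

For sharpness we use the example of [7, Theorem 3.8]. Let $y^*_{1j}=-1$ for $j\ge2$, and let all other coordinates vanish. Starting from leaf $1$, attach the remaining leaves one at a time in any order. Each of these $(d-1)!$ caterpillar hierarchies has successive averages $-1,-\frac12,\dots,-\frac1{d-1}$. They are therefore all strictly $y$-monotone for $y$ near $y^*$, and Corollary 1 applies. ∎

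In [7], a *projection cone* is specified by a binary hierarchy together with a total order of its internal vertices in which children precede parents. It consists of the vectors $y$ whose averages do not decrease in that order. Part (i) below is [7, Conjecture 3.9].

**Corollary 2.** *The following bounds hold and are attained.*

*(i) At most $(d-1)!$ projection cones have a common interior point.*

*(ii) Every $y\in\mathbb R^N$ has at most $(d-1)!$ nearest points in $\mathfrak U_d$.*

*(iii) For every convex $D\subseteq\mathbb R^N$, the set $D\cap\mathfrak U_d$ has at most $(d-1)!$ connected components.*

*Proof.* (i). At a common interior point $y$, each cone gives a local minimizer $P_\tau y$ with distinct heights. This minimizer determines both the hierarchy and the order, so Theorem 1 applies.

(ii). Nearest points are local minimizers.

(iii). Suppose otherwise. Choose $(d-1)!+1$ points in distinct components and replace $D$ by their convex hull. They still lie in distinct components of $D\cap\mathfrak U_d$, which is now a finite union of polytopes.

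Enclose its components in bounded open sets $O_k$ with disjoint closures. The distance to $D$ is bounded away from zero on each compact set $\mathfrak U_d\cap\partial O_k$. For small $\varepsilon>0$, the differentiable strictly convex function
$$
f(H)=\operatorname{dist}(H,D)^2+\varepsilon\|H\|_2^2
$$
therefore attains its minimum over $\mathfrak U_d\cap\overline{O_k}$ inside $O_k$, for every $k$. This contradicts Theorem 1.

The vector $y^*$ attains (i). Its $(d-1)!$ caterpillars exhaust $\mathcal L(y^*)$ and, by symmetry, are equidistant from $y^*$. Hence they are all nearest points, which gives equality in (ii). The closed ball centred at $y^*$ and passing through them gives equality in (iii). ∎

Part (iii) applies, for example, to the intersection of the model with a confidence ellipsoid or a simultaneous confidence box. The theorem also carries over to unrooted trees.

**Corollary 3.** *Fix a dissimilarity vector on $d+1$ leaves and a positive definite weight matrix. Fit unconstrained edge lengths to each unrooted binary topology by generalized least squares. At most $(d-1)!$ topologies receive positive lengths on all their internal edges.*

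*Proof.* Label the leaves $0,1,\dots,d$. For $A\subseteq[d]$, let $\delta_A$ indicate the pairs with exactly one element in $A$. Identify $\mathbb R^N$ with the vectors vanishing on all pairs $\{0,i\}$. The ambient space is then $\mathbb R^N\oplus J$, where $J=\operatorname{Span}\{\delta_{\{i\}}:i\in[d]\}$, and
$$
\delta_A=\sum_{i\in A}\delta_{\{i\}}-2b_A .
$$
Let $y$ be the data and $Q$ the quadratic form of the weight matrix. Then $f(H)=\min_{u\in J}Q(y-H-u)$ is a strictly convex quadratic function on $\mathbb R^N$.

Rooting a topology at the neighbour of leaf $0$ gives some $\tau\in\mathcal B_d$. Its fitted lengths $l_A$ determine the minimizer $-2\sum_v l_{A_v}b_{A_v}$ of $f$ on $V_\tau$. If all internal lengths are positive, this point lies in $\mathfrak U^\tau$ and is a local minimizer on $\mathfrak U_d$. Theorem 1 gives the bound. ∎

## 4. An exact count for quadratic criteria

When a generic quadratic criterion has fewer than $(d-1)!$ local minimizers, the difference is carried by critical points on lower-dimensional cones. We state this for matroids, since the proof is the same.

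Let $M$ be a loopless matroid of rank $r\ge1$ on a finite set $E$. Let $\mu(M)$ be the Möbius invariant of its lattice of flats. To a chain of flats $c=(\varnothing=F_0\subsetneq\dots\subsetneq F_k=E)$ associate the cone
$$
\Gamma_c=\mathbb R\mathbf 1+\operatorname{cone}\{-\mathbf 1_{F_1},\dots,-\mathbf 1_{F_{k-1}}\}.
$$
These cones form the Bergman fan of $M$. For the graphic matroid of the complete graph on $[d]$, their union is $\mathfrak U_d$ and $|\mu(M)|=(d-1)!$; see [2].

Let $f(x)=\frac12(x-y)^{\mathsf T}W(x-y)$, with $W$ positive definite. Let $x_c$ minimize $f$ on $\operatorname{Span}\Gamma_c$, and put $\omega_c(F)=-\langle\nabla f(x_c),\mathbf 1_F\rangle$. Call $c$ *critical* if $x_c$ lies in the relative interior of $\Gamma_c$.

Call $y$ *generic* if $\omega_c(F)\ne0$ whenever $F$ is a new flat that can be inserted into $c$. This excludes finitely many hyperplanes, because $\mathbf 1_F\notin\operatorname{Span}\Gamma_c$, while $\nabla f(x_c)$ is linear in $y$ with range $(\operatorname{Span}\Gamma_c)^\perp$.

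For $1\le i\le k$, put $r_i=\operatorname{rk}F_i-\operatorname{rk}F_{i-1}$. Let $\Delta_i(c)$ be the order complex of the flats $F$ with $F_{i-1}\subsetneq F\subsetneq F_i$ and $\omega_c(F)>0$. Define
$$
\operatorname{mult}(c)=\prod_{i=1}^k\dim\widetilde H_{r_i-2}(\Delta_i(c);\mathbb Q).
$$
A factor with $r_i=1$ equals one.

We use the following case of [1, Theorem 2.1], in its corrected version of December 2026.

> Give the elements of a loopless matroid of rank $r\ge2$ real weights with total zero, such that no non-empty proper subset has weight zero. Then the order complex of the proper flats of positive weight has reduced rational homology only in degree $r-2$.

The grouping of cones by their optimizers in the next proof follows the Morse filtration of [1, Section 4.2].

**Theorem 2.** *For generic $y$,*
$$
\#\{\text{local minimizers of }f\text{ on the Bergman fan}\}
+\sum_{c\text{ critical, not maximal}}\operatorname{mult}(c)=|\mu(M)| .
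$$

*Proof.* For each chain $c'$, the minimizer of $f$ on $\Gamma_{c'}$ equals $x_c$ for a unique critical subchain $c$. Conversely, let $c\subseteq c'$ be critical. By convexity and genericity, $x_c$ minimizes $f$ on $\Gamma_{c'}$ exactly when $\omega_c(F)>0$ for all $F\in c'\setminus c$.

Hall's formula expresses $\mu(M)$ as the sum of $(-1)^{\operatorname{length}(c')}$ over all chains from $\varnothing$ to $E$. Grouping its terms by the critical subchain gives
$$
\mu(M)=\sum_{c\text{ critical}}\ \prod_i\widetilde\chi(\Delta_i(c)),
$$
where $\widetilde\chi$ is the reduced Euler characteristic.

Since $\omega_c(F_i)=0$ for all $i$, the weights have total zero on each minor $(M|F_i)/F_{i-1}$. They are non-zero on its non-empty proper flats. A small perturbation with total zero keeps these signs and makes all non-empty proper subset sums non-zero. The quoted theorem therefore gives
$$
\widetilde\chi(\Delta_i(c))=(-1)^{r_i}\dim\widetilde H_{r_i-2}(\Delta_i(c);\mathbb Q),
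$$
and this also holds for $r_i=1$. Hence
$$
\sum_{c\text{ critical}}\operatorname{mult}(c)=(-1)^r\mu(M)=|\mu(M)|.
$$

A maximal critical chain has multiplicity one and gives a local minimizer. Conversely, a local minimizer equals $x_c$ for a critical chain $c$ such that every insertable flat has positive weight. If some $r_i\ge2$, the sets $F\setminus F_{i-1}$, for $F\subset F_i$ covering $F_{i-1}$, partition $F_i\setminus F_{i-1}$. Their weights sum to zero, so they cannot all be positive. Thus $c$ is maximal. ∎

## 5. Local minimizers under sampling

Let $H_0\in\mathfrak U_d$ be the true parameter, put $\bar\sigma=\sigma(H_0)$, and let $\widehat H_n\in\mathbb R^N$ be an unconstrained estimator. We work under the following assumption.

> **(G)** $\sqrt n(\widehat H_n-H_0)\Rightarrow Y$, where $Y$ is centred Gaussian with positive definite covariance matrix.

Consider a Clayton, Frank, Ali–Mikhail–Haq, Gumbel or Joe HAC with pairwise Kendall coefficients $\kappa_{ij}$. Its parameter in [11] is
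$$
H_{0,ij}=\log\frac{\kappa^\star-\kappa_{ij}}{\kappa_{ij}},
$$
where $\kappa^\star$ is the supremum of Kendall's tau in the family. Substituting the empirical coefficients of an i.i.d. sample with continuous margins defines $\widehat H_n$ on an event of probability tending to one. Assumption (G) then holds by [11, Proposition 6] and the delta method.

The usual consistency argument compares the criterion at the estimator with its value at $H_0$. This comparison is not available at a local minimizer, and we replace it by the following bound. Its noise-free case is contained in [7, Lemmas 3.2 and 3.3].

**Proposition 1.** *For all $H_0\in\mathfrak U_d$, $y\in\mathbb R^N$ and $G\in\mathcal L(y)$,*
$$
\frac1N\|G-H_0\|_1\le3\|y-H_0\|_\infty .
$$

*Proof.* Put $\varepsilon=\|y-H_0\|_\infty$, and write $G=P_\tau y$ with $\tau$ binary and $y$-monotone. Fix $i\ne j$, put $h=H_{0,ij}$, and let
$$
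S=\{i\}\cup\{k\ne i:H_{0,ik}<h\}.
$$
Then $j\notin S$. The ultrametric inequality gives $H_{0,kl}\ge h$ whenever $k\in S$ and $l\notin S$.

The cluster of $\operatorname{lca}_\tau(i,j)$ meets both $S$ and its complement. Let $u$ be a minimal vertex at or below it with this property. One child cluster of $u$ lies in $S$ and the other lies in its complement. Consequently
$$
G_{ij}\ge\bar y_u\ge H_{0,ij}-\varepsilon .
$$
Since $\mathbf 1\in V_\tau$, we also have $\sum_{i<j}G_{ij}=\sum_{i<j}y_{ij}$. Using $|x|=x+2\max(-x,0)$, we obtain $\|G-H_0\|_1\le N\varepsilon+2N\varepsilon$. ∎

Let $m_v$ be the number of children of an internal vertex $v$ of $\bar\sigma$. A binary refinement $\tau$ of $\bar\sigma$ consists of one binary tree $\tau_v$ on the child clusters of each $v$.

For $e\in\mathbb R^N$, let $\nu_v(e)$ be the number of $e$-monotone choices of $\tau_v$. Let $\mathcal R(e)$ be the set of binary refinements for which every $\tau_v$ is $e$-monotone. Its cardinality is
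$$
\nu(e)=\prod_v\nu_v(e).
$$

**Theorem 3.** *Under Assumption (G), the following statements hold.*

*(i) We have $\max_{G\in\mathcal L(\widehat H_n)}\|G-H_0\|_2=O_{\mathbb P}(n^{-1/2})$. Let $\varepsilon_n\to0$ with $\sqrt n\,\varepsilon_n\to\infty$. With probability tending to one, the hierarchy of every $G\in\mathcal L(\widehat H_n)$ is a binary refinement of $\bar\sigma$, and contracting its edges of increment at most $\varepsilon_n$ gives $\bar\sigma$.*

*(ii) We have $|\mathcal L(\widehat H_n)|\Rightarrow\nu(Y)$ and, in the Hausdorff metric,*
$$
\sqrt n\bigl(\mathcal L(\widehat H_n)-H_0\bigr)\Rightarrow\{P_\tau Y:\tau\in\mathcal R(Y)\}.
$$

*(iii) Almost surely $1\le\nu(Y)\le\prod_v(m_v-1)!$, and each extreme value has positive probability. If $m_v=3$, then $\nu_v(Y)$ is uniform on $\{1,2\}$.*

*In particular, the local minimizer is unique with probability tending to one if and only if $\bar\sigma$ is binary.*

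*Proof.* Let $\eta$ be the smallest increment of $H_0$, with $\eta=\infty$ if there is none. We first show that
$$
\mathcal L(H_0+e)=\{H_0+P_\tau e:\tau\in\mathcal R(e)\}
\qquad\text{if }e\text{ is tie-free and }6N\|e\|_\infty<\eta, \tag{4}
$$
and that the point indexed by $\tau$ lies in $\mathfrak U^\tau$.

Put $y=H_0+e$ and let $G\in\mathcal L(y)$. Proposition 1 gives $\|G-H_0\|_\infty<\eta/2$. For every non-root internal cluster $A$ of $\bar\sigma$, it follows that
$$
\max_{i\ne j\in A}G_{ij}<\min_{i\in A,\,k\notin A}G_{ik}.
$$
Hence $A$ is a cluster of $\sigma(G)$. By Corollary 1, only binary refinements $\tau$ of $\bar\sigma$ need to be considered.

For such a refinement, $P_\tau y=H_0+P_\tau e$. At an internal vertex $u$ of $\tau_v$ we have $\bar y_u=h_v+\bar e_u$, where $h_v$ is the true height. The increments belonging to clusters of $\bar\sigma$ are thus at least $\eta-2\|e\|_\infty>0$. The remaining increments equal $\bar e_{\operatorname{par}(u)}-\bar e_u$. They are non-zero, they have modulus at most $2\|e\|_\infty$, and they are all positive exactly when $\tau\in\mathcal R(e)$. This proves (4).

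(i). Take $e=\widehat H_n-H_0=O_{\mathbb P}(n^{-1/2})$. The vectors with ties form a closed cone of Lebesgue measure zero. By the Portmanteau theorem, the conditions of (4) hold with probability tending to one. The assertions follow from (4) and the preceding bounds on increments.

(ii). The set $\mathcal R(e)$ is invariant under positive rescaling of $e$ and is locally constant at tie-free vectors. Since $Y$ is almost surely tie-free, (4) and the continuous mapping theorem give both limits.

(iii). Let $e$ be tie-free, and let $B_1,\dots,B_m$ be the child clusters of $v$. Lemma 2 gives $\nu_v(e)\ge1$. Distinct monotone trees on these blocks give distinct local minimizers on $\mathfrak U_m$ of
$$
H\mapsto\sum_{p<q}|B_p||B_q|\bigl(H_{pq}-\bar e(B_p,B_q)\bigr)^2 .
$$
Theorem 1 therefore gives $\nu_v(e)\le(m-1)!$.

For the upper extreme, choose a first child at each $v$. Put $e_{ij}=-1$ if one of $i,j$ lies in the first child cluster of $\operatorname{lca}_{\bar\sigma}(i,j)$, and $e_{ij}=0$ otherwise. At each $v$, all $(m_v-1)!$ caterpillars starting from the first child are strictly monotone. This remains true in a neighbourhood of $e$.

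For the lower extreme, choose $H_1\in\mathfrak U_d$ with binary hierarchy and $6N\|H_1-H_0\|_\infty<\eta$. Applying (4) at $H_1$ shows that $|\mathcal L(y)|=1$ for almost every $y$ near $H_1$. Applying it at $H_0$ then gives $\nu(e)=1$ for almost every $e$ near $H_1-H_0$. Since $Y$ has a positive density, both extremes have positive probability.

Finally, let $m_v=3$. Each of the three trees on the children is monotone for exactly one of $Y$ and $-Y$. Thus $\nu_v(Y)+\nu_v(-Y)=3$ almost surely. The two terms are positive integers with the same law, so each is uniform on $\{1,2\}$. ∎

## 6. Large multifurcations for the empirical Kendall matrix

Theorem 3 leaves open whether large values of $\nu(Y)$ are rare. We now show that they are typical at an exchangeable copula.

Fix one of the five families and a parameter with Kendall's tau in $(0,\kappa^\star)$. Let the true copula be the $d$-variate Archimedean copula with this parameter, so that $\bar\sigma$ has a single internal vertex. Denote by $Y^{(d)}$ the limit in (G) for the empirical Kendall matrix. Then $\nu(Y^{(d)})$ is the number of $Y^{(d)}$-monotone binary hierarchies.

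**Theorem 4.** *As $d\to\infty$,*
$$
\frac{\log\nu(Y^{(d)})}{\log (d-1)!}\longrightarrow1\qquad\text{in probability.}
$$

*Proof.* The upper bound follows from Theorem 1. For the lower bound, we construct many partitions into small cells and extend each of them to a monotone hierarchy.

*Step 1: the form of the noise.* By exchangeability, $\operatorname{Cov}(Y_{ij},Y_{kl})=\gamma_t$, where $t=|\{i,j\}\cap\{k,l\}|$. These constants depend only on the four-dimensional margin, and hence not on $d$.

As $d\to\infty$, the variance of the mean of all entries tends to $\gamma_0$. The variance of the difference of two row means tends to $2(\gamma_1-\gamma_0)$. Thus $\gamma_1\ge\gamma_0\ge0$. Positive definiteness gives
$$
\operatorname{Var}(Y_{12}+Y_{34}-Y_{13}-Y_{24})=4(\gamma_2-2\gamma_1+\gamma_0)>0 .
$$
A common shift and a positive rescaling do not affect monotonicity. We may therefore assume that
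$$
Y_{ij}=x_i+x_j+Z_{ij},
$$
where the $x_i\sim\mathcal N(0,\beta^2)$ and $Z_{ij}\sim\mathcal N(0,1)$ are independent, and $\beta\ge0$ is fixed.

*Step 2: packings.* Put $c=32\beta+5$, fix an integer $s>5c^2$, and set
$$
K=\frac{c\sqrt{\log d}}s,\qquad \delta=\frac{5c^2}s,\qquad S=\{i:x_i\le K\},\qquad m=\lfloor|S|/s\rfloor .
$$
Since $K\to\infty$, with probability tending to one
$$
|S|=(1-o(1))d,\qquad \max_i|x_i|\le2\beta\sqrt{\log d},\qquad \Bigl|\sum_{i\in S}x_i\Bigr|\le m .
$$
We condition on a vector $x$ with these properties. All estimates below are uniform in $x$.

Sort $S$ by the values $x_i$. Divide it into consecutive layers $S_1,\dots,S_s$ of size $m$ and a remainder $S_{s+1}$ of size less than $s$. A *packing* is a partition of $S$ into $m$ *cells*, each containing exactly one element from each of $S_1,\dots,S_s$ and at most one from $S_{s+1}$.

The sums of $x_i$ over two cells differ by at most $4\max_i|x_i|$. Their mean over all cells has modulus at most one. Hence the average $\bar x_A$ of $x$ over a cell satisfies
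$$
|\bar x_A|\le\frac{8\beta\sqrt{\log d}+1}s\le\frac K4 . \tag{5}
$$
The same bound holds for every union of cells.

Call a packing *low* if $Z_{ij}\le-3K$ for all pairs within a cell. Call it *separated* if $\bar Z(A,B)\ge-K/2$ for all distinct cells $A,B$.

*Step 3: low separated packings extend.* Let $\mathcal E$ be the event that $|\bar Z(A,S\setminus A)|\le1$ for all non-empty $A\subsetneq S$, and $|\bar Z(S,\{j\})|\le1$ for all $j\notin S$. Gaussian tail bounds give
$$
1-\mathbb P(\mathcal E)\le2\sum_{k\ge1}d^ke^{-k|S|/4}+2de^{-|S|/2}\longrightarrow0 .
$$

On $\mathcal E$, consider a low separated packing. Within a cell, $Y_{ij}\le2K-3K=-K$. By Lemma 2, each cell carries a monotone hierarchy with root average at most $-K$. Between cells, (5) gives $\bar Y(A,B)\ge-K$. Lemma 2 therefore joins the cells into a monotone hierarchy on $S$.

By (5) and the definition of $\mathcal E$, the root average of this hierarchy is at most $K/2+1$. For $j\notin S$ and $K\ge8$,
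$$
\bar Y(S,\{j\})\ge K-K/4-1\ge K/2+1 .
$$
A further application of Lemma 2, to $S$ and the remaining singletons, gives a monotone hierarchy on $[d]$ in which every cell is a cluster.

*Step 4: there are many low packings.* Put $\ell=\lceil d^\delta\rceil$ and
$$
q=\mathbb P(Z_{12}\le-3K)^s=d^{-9c^2/(2s)+o(1)} .
$$
Then $q\ell\ge d^{c^2/(2s)+o(1)}$.

Divide $S_1$ into groups with sizes $\ell_g\in[\ell,2\ell]$. An *allocation* distributes each of $S_2,\dots,S_s$ among the groups, giving $\ell_g$ elements to group $g$, and assigns all of $S_{s+1}$ to the first group. The number of allocations is
$$
\Lambda=\Bigl(\frac{m!}{\prod_g\ell_g!}\Bigr)^{s-1}\ge\Bigl(\frac m{2e\ell}\Bigr)^{m(s-1)} .
$$

Fix an allocation and a group of size $k$. Build its cells one layer at a time. Join a partial cell $A$ to an element $j$ of the next layer when $Z_{ij}\le-3K$ for all $i\in A$. Given the earlier steps, these edges are independent and each has probability at least $q$. At the last step, pad $S_{s+1}$ with dummy elements joined to every cell. A perfect matching extends the cells.

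By Hall's marriage theorem, failure requires $a$ cells and $b$ elements with $a+b=k+1$ and no edge between them. Summing over the smaller of $a$ and $b$, its probability is at most
$$
2\sum_{a\ge1}\bigl(k^2e^{-qk/2}\bigr)^a,
$$
which decays faster than any power of $d$. There are at most $d$ matching steps in total.

Thus, with probability $1-o(1)$, a given allocation admits a low packing whose cells stay within its groups. By Markov's inequality, at least half of the allocations do so, with probability tending to one. A packing is compatible with at most one allocation. Hence there are at least $\Lambda/2$ low packings with probability tending to one.

*Step 5: most low packings are separated.* A fixed packing fails to be separated with probability at most
$$
\pi_d=d^2e^{-s^2K^2/8}=d^{2-c^2/8}\longrightarrow0 .
$$

Fix an ordering of all packings, and let $F^*$ be the first low one, if any exists. For a packing $F$, condition on the variables $Z_{ij}$ within its cells. These determine whether $F$ is low. The event that no earlier packing is low is increasing in the remaining variables. The event that $F$ is not separated is decreasing in the remaining variables and depends only on them.

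Harris's inequality [9] states that an increasing and a decreasing event are non-positively correlated under a product measure. It gives
$$
\mathbb P(F^*=F,\ F\text{ not separated})\le\pi_d\,\mathbb P(F^*=F).
$$
Sum over $F$, and then average over a uniformly random ordering independent of $Z$. Given $Z$, the packing $F^*$ is now uniform among the low packings. The expected proportion of low packings that are not separated, taken as zero if there are none, is therefore at most $\pi_d$. By Markov's inequality and Step 4, there are at least $\Lambda/4$ low separated packings with probability tending to one.

*Step 6: counting.* A binary hierarchy has $d-1$ internal clusters, so it arises in Step 3 from at most $2^{d-1}$ packings. With probability tending to one,
$$
\log\nu(Y^{(d)})\ge\log\Lambda-O(d)\ge\Bigl[\Bigl(1-\frac1s\Bigr)\Bigl(1-\frac{5c^2}s\Bigr)-o(1)\Bigr]d\log d .
$$
Since $s$ can be taken arbitrarily large and $\log(d-1)!\sim d\log d$, the theorem follows. ∎

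## 7. Discussion

The non-convexity of the ultrametric fan affects optimization and estimation differently. For every differentiable strictly convex criterion, the proportion of maximal cones that contain a local minimizer in their relative interior is at most
$$
\frac{(d-1)!}{(2d-3)!!}\sim\frac{\sqrt{\pi d}}{2^{d-1}}.
$$
This proportion is exponentially small, but the number of local minimizers can still be superexponential. By Theorem 4, ordinary sampling noise makes it so at a large exchangeable copula.

For fixed $d$, this multiplicity does not change the rate of estimation. All local minimizers of the projection criterion lie within $O_{\mathbb P}(n^{-1/2})$ of the truth and asymptotically give the same hierarchy after thresholding. They differ in how they resolve the multifurcations. The limit obtained in [11] is the point of the random set in Theorem 3(ii) that is nearest to $Y$.

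Two questions remain. Theorem 4 determines only the leading term of $\log\nu(Y^{(d)})$, and does not decide whether $\nu(Y^{(d)})\ge\alpha^d(d-1)!$ with high probability for some $\alpha>0$. It also lets $n\to\infty$ before $d\to\infty$, and we have not treated the case in which both grow together.
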